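# Projection and Gradient Algorithms in Hilbert Space Can Fail to Converge Strongly from Every Nonoptimal Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a convex $C^\infty$ function on $\ell^2$ with a unique minimizer and a Lipschitz, completely continuous gradient. On this function, the weakly convergent projection algorithm of Dinh and Kim for equilibrium problems fails to converge strongly from *every* starting point other than the minimizer, for all values of its parameters. The same holds for the gradient flow, for the gradient and extragradient methods with small constant steps, and for the proximal point method with bounded nonsummable steps. From a dense $G_\delta$ set of starting points, strong convergence to the minimizer fails for every method whose steps are nonnegative combinations of the negative gradients at present and past iterates, whatever the coefficients. Finally, the Dinh–Kim algorithm converges strongly for all the problems on a given feasible set that its convergence theorem covers if and only if that set is boundedly compact.

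**2020 Mathematics Subject Classification:** 90C25; 90C33; 47J25; 65K15

**Keywords:** Equilibrium problem; projection algorithm; weak convergence; strong convergence; gradient method; proximal point method; counterexample

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, let $\Omega\supset C$ be open and convex, and let $f:\Omega\times\Omega\to\mathbb R$ vanish on the diagonal. The equilibrium problem $\mathrm{EP}(C,f)$ asks for a point $x^*\in C$ with
$$f(x^*,y)\ge 0,\quad \forall y\in C.$$
Its Minty set $S_M$ consists of the points $u\in C$ with $f(y,u)\le0$ for all $y\in C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

Dinh and Kim [12] gave two algorithms for this problem, assuming that $f$ is jointly weakly continuous and convex in its second variable and that $S_M\neq\emptyset$. The first extends a method of Ye and He [19]. It projects the current iterate onto the intersection of all the cuts found so far, and it converges weakly. We call it Algorithm DK. The second follows Takahashi, Takeuchi and Kubota [18]. It projects the *starting point* at every iteration, and it converges strongly. Later methods also obtain strong convergence by returning to the starting point; see, for example, [10, 11]. We ask whether such a device is necessary.

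Weak but not strong convergence is known to occur for averaged nonexpansive iterations [13], subgradient flows [1], the proximal point method [3, 14], alternating projections [15] and the Douglas–Rachford method [8, 9]; see [4] for Cesàro means. These examples leave our question open for three reasons. They concern iterations without memory, whereas Algorithm DK keeps all its cuts. Joint weak continuity is a strong compactness assumption (Lemma 2.1), which they were not designed to satisfy. Finally, they exhibit particular orbits, so one may still hope that a different starting point or step size rule restores strong convergence.

We construct one convex $C^\infty$ function $\varphi$ on $\ell^2$, with unique minimizer $0$ and a Lipschitz, completely continuous gradient, and prove the following.

1. There is a dense $G_\delta$ set of starting points from which no sequence converges strongly to $0$ if its steps are nonnegative combinations of present and past negative gradients (Theorem 3.1). Each gradient may be taken at a trial point within a fixed multiple of $\|\nabla\varphi(x^k)\|$ of an iterate $x^k$. Memory and step sizes are unrestricted.
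2. For such methods with bounded step sizes and no memory, every orbit that avoids $0$ fails to converge strongly to $0$ (Theorem 3.2). For several classical methods this covers every nonzero starting point (Section 5).
3. Algorithm DK, applied to the minimization of $\varphi$ over $\ell^2$ with any parameters, converges weakly but not strongly from every nonzero starting point (Theorem 4.1).
4. On a given set $C$, Algorithm DK converges strongly for all the problems allowed in [12] if and only if $C$ is boundedly compact (Theorem 4.2).

We know of no earlier example in which all nonconstant orbits of one of these methods fail to converge strongly. The closest result of this kind is due to Kopecká and Paszkiewicz [16]. They found three subspaces such that, from each nonzero point, some product of the projections diverges in norm. There the order of the projections depends on the point.

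The construction uses three known ideas. Moving a point through successive coordinate planes by many small turns goes back to [1, 13, 15]. Rapidly decreasing weights are commonly used to build a convex function from nested convex sets; see [5]. Our smoothing of a maximum imitates the classical smooth norm on $c_0$ [6]. We add a one-sided invariant that survives arbitrary step sizes and memory, and a second family of constraints that feeds every nonzero point into the turning mechanism.

Section 2 constructs $\varphi$. Section 3 treats gradient-type algorithms and Section 4 treats Algorithm DK. Section 5 applies the results to classical methods.

## 2 Preliminaries

The assumptions of [12] on the bifunction are:

- (A1) $f(x,\cdot)$ is convex on $\Omega$ for each $x\in C$;
- (A2) $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $\Omega$.

A map $F$ is *completely continuous* if $x^k\rightharpoonup x$ implies $F(x^k)\to F(x)$. A closed set is *boundedly compact* if its bounded subsets are relatively compact in norm. The metric projection onto a closed convex set $D$ is $P_D$.

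**Lemma 2.1** *Let $F:\mathbb H\to\mathbb H$. The bifunction $\langle F(x),y-x\rangle$ satisfies (A2) on $\Omega=\mathbb H$ if and only if $F$ is completely continuous.*

**Proof.** Sufficiency is clear. Assume (A2) and let $x^k\rightharpoonup x$. The choices $y^k=x^k+v$, $v\in\mathbb H$, give $F(x^k)\rightharpoonup F(x)$. The choice $y^k=x^k+F(x^k)$ then gives $\|F(x^k)\|\to\|F(x)\|$. Hence $F(x^k)\to F(x)$. □

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. We write $x_i=\langle x,e_i\rangle$, and $\Pi_p$ for the orthogonal projection onto $\mathrm{span}\{e_1,\dots,e_p\}$. For $p\ge1$ put
$$\delta_p=2^{-p^2},\qquad \theta_p=\pi/2^{p+1}.$$
*Stage $p$* is the list of unit vectors
$$a_{p,l}=\sin(l\theta_p)\,e_p-\cos(l\theta_p)\,e_{p+1},\qquad l=0,1,\dots,2^p-1,\tag{2.1}$$
in this order, followed in any fixed order by the $2p$ unit vectors
$$(\pm e_i-e_{p+1})/\sqrt2,\qquad i=1,\dots,p.\tag{2.2}$$
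Since $\sin\theta_p\ge2^{-p}$, every vector $a$ of stage $p$ satisfies
$$a\in\mathrm{span}\{e_1,\dots,e_{p+1}\},\qquad \langle a,e_{p+1}\rangle\le-2^{-p}.\tag{2.3}$$

Write the stages one after another as a sequence $a_1,a_2,\dots$, and put $\varepsilon_n=\delta_p$ when the index $n$ belongs to stage $p$. Define
$$\lambda_0=1,\qquad \lambda_n=4^{-n}\varepsilon_n\lambda_{n-1},\qquad b_n(x)=\lambda_n\big(\langle a_n,x\rangle-\varepsilon_n\big).$$
Let $\chi$ be the convolution of $s\mapsto\max\{s-2,0\}$ with an even $C^\infty$ probability density supported in $[-1,1]$. Then $\chi$ is smooth, convex and nondecreasing. It vanishes for $s\le1$, equals $s-2$ for $s\ge3$, and is at least $s-2$ everywhere. Set
$$\psi(x)=\inf\Big\{t>0:\ \sum_{n\ge1}2^{-n}\chi\big(b_n(x)/t\big)\le1\Big\},\qquad \varphi(x)=\int_0^{\psi(x)}e^{-1/s}\,ds.\tag{2.4}$$

**Definition 2.1** *Let $x\ne0$. An index $n$ is* active *at $x$ if $b_n(x)>\psi(x)$. It is* visible *from $x$ if it is active at some $z$ with $\|z-x\|\le\psi(x)/2$.*

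**Lemma 2.2** *The function $\psi$ is convex, weakly sequentially continuous and $\frac18$-Lipschitz. It vanishes exactly at $0$, and*
$$b_n(x)\le2^{n+1}\psi(x),\quad\forall n,\ \forall x.\tag{2.5}$$
*On $\ell^2\setminus\{0\}$ it is $C^\infty$, with $\|D^j\psi\|\le c_j\psi^{1-j}$ for $j\ge1$ and constants $c_j$. At each $x\neq0$ the set of active indices is finite and nonempty, and*
$$\nabla\psi(x)=\sum_{n\text{ active at }x}\mu_n\lambda_na_n\quad\text{with }0\le\mu_n\le2^{-n}.\tag{2.6}$$

**Proof.** The set $\{s\in c_0:\sum 2^{-n}\chi(s_n)\le1\}$ is convex and contains the unit ball of $c_0$. Its Minkowski functional is therefore convex and $1$-Lipschitz. The function $\psi$ is the composition of this functional with the affine map $x\mapsto(b_n(x))_n$. Thus $\psi$ is convex and
$$|\psi(x)-\psi(y)|\le\sup_n\lambda_n|\langle a_n,x-y\rangle|.$$
As $\lambda_1=1/8$ and $\lambda_n\downarrow0$, this gives the Lipschitz bound and weak sequential continuity.

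Every $t$ allowed in (2.4) satisfies $2^{-n}(b_n(x)/t-2)\le1$, which proves (2.5). Clearly $\psi(0)=0$. If $\psi(x)=0$, then (2.5) and (2.2) give $|x_i|\le x_{p+1}+\sqrt2\,\delta_p$ for all $p\ge i$. Letting $p\to\infty$ shows that $x=0$.

For $t>0$ let
$$G(x,t)=\sum_n2^{-n}\,t\,\chi(s_n)-t,\qquad s_n=b_n(x)/t.$$
The sum is locally finite, so $G$ is $C^\infty$. By continuity, $G(x,\psi(x))=0$ for $x\ne0$. In particular some index is active at $x$, and only finitely many are, since $b_n(x)\to0$.

We have $0\le\chi'\le1$ and $-2\le\chi(s)-s\chi'(s)\le0$. Hence
$$\nabla_xG=\sum_n2^{-n}\chi'(s_n)\lambda_na_n,\qquad \partial_tG=\sum_n2^{-n}\big(\chi(s_n)-s_n\chi'(s_n)\big)-1\le-1.$$
The implicit function theorem gives the smoothness of $\psi$ away from $0$, and (2.6).

The first derivatives of $(b,t)\mapsto t\chi(b/t)$ are bounded. Its derivatives of order $j\ge2$ are homogeneous of degree $1-j$ and vanish unless $1\le b/t\le3$. So $\|D^jG(x,t)\|\le c_j't^{1-j}$ for all $j\ge1$.

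Fix $x\ne0$ and put $r=\psi(x)$. At $(0,1)$, the function $(u,t)\mapsto G(x+ru,rt)/r$ has derivatives of each order bounded independently of $x$, and its $t$-derivative is at most $-1$. By implicit differentiation, the derivatives of $u\mapsto\psi(x+ru)/r$ at $0$ are also bounded independently of $x$. This is the stated bound on $D^j\psi$. □

**Lemma 2.3** *The function $\varphi$ is convex, weakly sequentially continuous and $C^\infty$ on $\ell^2$, and $0$ is its only minimizer. Its gradient is completely continuous and Lipschitz. Moreover $\|\nabla\varphi(x)\|\le\|x\|/8$, and*
$$\|\nabla\varphi(x)\|+\|\nabla^2\varphi(x)\|\le c\,\psi(x)^3,\quad\forall x,\tag{2.7}$$
*for some constant $c$.*

**Proof.** The function $t\mapsto\int_0^te^{-1/s}ds$ is convex and strictly increasing. This gives convexity, weak sequential continuity and uniqueness of the minimizer. For $x\ne0$ we have $\nabla\varphi=e^{-1/\psi}\nabla\psi$, so $\|\nabla\varphi(x)\|\le\psi(x)\le\|x\|/8$.

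By the chain rule and Lemma 2.2, for each $j\ge1$ there is a polynomial $Q_j$ such that $\|D^j\varphi\|\le e^{-1/\psi}Q_j(1/\psi)$ away from $0$. The right side is bounded. It is also at most a constant times $\psi^3$, and hence is $O(\|x\|^3)$. By induction, all derivatives of $\varphi$ exist at $0$, vanish there and are continuous. The same bounds give (2.7) and the Lipschitz continuity of $\nabla\varphi$.

By (2.6), the range of $\nabla\varphi$ lies in the compact set $\{\sum\mu_n\lambda_na_n:0\le\mu_n\le2^{-n}\}$. Let $x^k\rightharpoonup x$ and let $w$ be a strong cluster point of $\{\nabla\varphi(x^k)\}$. Passing to the limit in
$$\varphi(y)\ge\varphi(x^k)+\langle\nabla\varphi(x^k),y-x^k\rangle$$
gives $w=\nabla\varphi(x)$. So $\nabla\varphi(x^k)\to\nabla\varphi(x)$. □

From now on $L\ge1$ is a fixed Lipschitz constant of $\nabla\varphi$.

**Lemma 2.4**

- (a) *If $\psi(x)\le2^n\lambda_n$, then $\psi(x)\le\varepsilon_n/2$, and $\langle a_m,x\rangle\le2\varepsilon_m$ for all $m<n$.*
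- (b) *If $n$ is visible from $x\neq0$, then $\psi(x)\le3\|x\|\lambda_n$ and $\langle a_n,x\rangle>\varepsilon_n-\psi(x)/2$. In particular, only finitely many indices are visible from $x$.*

**Proof.** (a) We have $2^n\lambda_n=2^{-n}\varepsilon_n\lambda_{n-1}\le\varepsilon_n/2$. For $m<n$, inequality (2.5) gives
$$\langle a_m,x\rangle-\varepsilon_m\le2^n\psi(x)/\lambda_{n-1}\le\varepsilon_n\le\varepsilon_m.$$
(b) Take $z$ as in Definition 2.1. Then
$$\psi(x)/2\le\psi(z)<b_n(z)\le\lambda_n\|z\|\le\tfrac32\lambda_n\|x\|.$$
Also $b_n(z)>0$ means $\langle a_n,z\rangle>\varepsilon_n$, which gives the second inequality. □

## 3 Failure of strong convergence for gradient-type algorithms

By (2.6), a gradient step for $\varphi$ subtracts a nonnegative combination of the vectors $a_n$. We first study sequences that move in this way.

**Definition 3.1** *A sequence of nonzero points $x^k\rightharpoonup0$ in $\ell^2$ is* admissible *if, for some integer $n_0\ge0$,*
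$$x^{k+1}=x^k-\sum_{n\le\nu_k}t_{kn}a_n,\qquad t_{kn}\ge0,\quad k=0,1,\dots,\tag{3.1}$$
*where $\nu_k$ is the maximum of $n_0$ and of all indices visible from one of $x^0,\dots,x^k$. We say that step $k$* uses *$a_n$ if $t_{kn}>0$.*

Such a sequence is bounded, and $\psi(x^k)\to0$. Also $\nu_k\to\infty$. Otherwise the sequence would lie in a finite-dimensional space and converge strongly to $0$. But an index $n\le\sup_k\nu_k$ active at $x^k$ gives $\|x^k\|>\varepsilon_n$, a contradiction.

Put $R=\sup_k\|x^k\|$ and $k(n)=\min\{k:\nu_k>n\}$. The times $k(n)$ are nondecreasing and tend to infinity. Steps $k<k(n)$ use only $a_1,\dots,a_n$. If $n\ge n_0$, an index larger than $n$ is visible from $x^{k(n)}$. So Lemma 2.4 gives
$$\langle a_m,x^{k(n)}\rangle\le2\varepsilon_m\quad\text{for all }m\le n,\qquad\text{provided }n\ge n_0\text{ and }2^n\ge3R.\tag{3.2}$$

For $p\ge2$ let $T_p=k(n)$, where $n$ is the last index of stage $p-1$. Steps $k<T_p$ use only stages below $p$. Fix $p_0\ge4$ so large that the proviso in (3.2) holds from the last index of stage $p_0-1$ onwards.

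**Lemma 3.1** *Let $\{x^k\}$ be admissible and $p\ge p_0$. If $r:=x_p^{T_p}\ge32\delta_p$, then $\|x^k\|\ge r/2$ for all $k\ge T_p$.*

**Proof.** Fix a stage $q\ge p$, and write $N=2^q$ and $\theta=\theta_q$. Consider the unit vectors
$$d_l=\cos(l\theta)\,e_q+\sin(l\theta)\,e_{q+1},\qquad l=0,\dots,N,$$
which turn from $d_0=e_q$ to $d_N=e_{q+1}$. Put $\kappa_{-1}=T_q$ and $\kappa_N=T_{q+1}$. For $0\le l<N$ put $\kappa_l=k(n)$, where $n$ is the index of $a_{q,l}$.

By (2.3), every vector $a$ of a stage below $q$ satisfies $\langle a,d_l\rangle\le0$ for all $l$, and every vector $a$ of stage $q$ satisfies $\langle a,d_N\rangle\le0$. Moreover
$$\langle a_{q,j},d_l\rangle=\sin((j-l)\theta)\le0\quad\text{for }j\le l<N.$$
By (3.1), it follows that for $l=0,\dots,N$,
$$\langle x^k,d_l\rangle\ \text{ is nondecreasing for }\ \kappa_{l-1}\le k\le\kappa_l.\tag{3.3}$$

At time $\kappa_l$, for $l<N$, we pass from $d_l$ to $d_{l+1}=\cos\theta\,d_l-\sin\theta\,a_{q,l}$. If $\langle x^{\kappa_l},d_l\rangle\ge\beta$ with $0\le\beta\le r$, then (3.2) yields
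$$\langle x^{\kappa_l},d_{l+1}\rangle\ge\beta\cos\theta-2\delta_q\sin\theta\ge\beta-\tfrac12r\theta^2-2\delta_q\theta.\tag{3.4}$$

Start with the bound $\beta=r$ at time $T_p$, and apply (3.3) and (3.4) alternately through the stages $q=p,p+1,\dots$. The losses in (3.4) add up to at most
$$\sum_{q\ge p}\Big(\frac{\pi^2r}{2^{q+3}}+\pi\delta_q\Big)\le\frac{\pi^2r}{64}+\frac{2\pi r}{32}<\frac r2.$$
So each $x^k$ with $k\ge T_p$ has inner product at least $r/2$ with some unit vector. □

Define
$$U=\{x\in\ell^2:\ x_p>32\delta_p\ \text{for infinitely many }p\}.$$
This set is the intersection of the open dense sets $\{x:x_p>32\delta_p\text{ for some }p\ge m\}$, $m\geq1$, so it is a dense $G_\delta$. It contains, for example, $(1/p)_p$ and $(2^{-p})_p$.

**Theorem 3.1** *Let $x^0\in U$ and $K\ge0$. Suppose that, for all $k$,*
$$x^{k+1}=x^k-\sum_{j=0}^kh_{kj}\nabla\varphi(z^j),\qquad\|z^k-x^k\|\le K\|\nabla\varphi(x^k)\|,\tag{3.5}$$
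*where the $h_{kj}$ are real numbers and only finitely many of them are negative. If $x^k\rightharpoonup0$, then $\liminf_k\|x^k\|>0$. In particular, $\{x^k\}$ cannot converge strongly to the minimizer of $\varphi$.*

**Proof.** Every gradient of $\varphi$ has finite support. Hence all $x^k$ lie in $U$ and are nonzero.

Assume $x^k\rightharpoonup0$. By (2.7), after discarding finitely many steps we have $\|z^k-x^k\|\le\psi(x^k)/2$ and $h_{kj}\ge0$. Let $n_0$ bound the indices active at the discarded nonzero points $z^j$. By (2.6), the remaining sequence, renumbered from $0$, is admissible.

Choose $p\ge p_0$ with $x^0_p>32\delta_p$. By (2.3), vectors of stages below $p$ have nonpositive $p$-th coordinate. Therefore $x_p^{T_p}\ge x_p^0$, and Lemma 3.1 applies. □

For methods with bounded steps and no memory, the restriction on the starting point disappears. The vectors (2.2) are responsible for this. Let $W_K(x)$ be the closed convex hull of
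$$\{\nabla\varphi(z):\ \|z-x\|\le K\|\nabla\varphi(x)\|\}.$$

**Theorem 3.2** *Let $\{x^k\}$ be a sequence of nonzero points of $\ell^2$. Suppose that, for some $K\geq0$ and all large $k$,*
$$x^{k+1}=x^k-t_kw^k,\qquad0\le t_k\le K,\qquad w^k\in W_K(x^k).\tag{3.6}$$
*If $x^k\rightharpoonup0$, then $\liminf_k\|x^k\|>0$.*

**Proof.** We have $\|w^k\|\le(1+KL)\|\nabla\varphi(x^k)\|$ and $\psi(x^k)\to0$. By (2.7), after discarding finitely many terms we may assume that (3.6) holds for all $k$ and that
$$K\|\nabla\varphi(x^k)\|\le\psi(x^k)/2,\qquad\|x^{k+1}-x^k\|\le\psi(x^k)/2.$$
With $R=\sup_k\|x^k\|$, we may also assume that $\psi(x^k)\le\varepsilon_n/2$ for all $k$ and the finitely many $n$ with $2^n<3R$.

Finitely generated cones are closed. So by (2.6), $w^k$ is a nonnegative combination of vectors $a_n$ with $n$ visible from $x^k$. The sequence is therefore admissible with $n_0=0$, and step $k$ uses only indices visible from $x^k$ itself.

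For such an index $n$ we have $\psi(x^k)\le\varepsilon_n/2$. This follows from Lemma 2.4 if $2^n\ge3R$, and from our assumption otherwise. Lemma 2.4(b) now gives
$$\langle a_n,x^{k+1}\rangle>\varepsilon_n-\psi(x^k)\ge\varepsilon_n/2\quad\text{whenever step }k\text{ uses }a_n.\tag{3.7}$$

Since $x^0\ne0$, we can choose $p\ge p_0$ with $\|\Pi_px^0\|\ge\delta_{p-1}/2$. Write $T=T_{p+1}$. By Lemma 3.1 it suffices to show that $x^T_{p+1}\ge32\delta_{p+1}$.

Suppose not. Then $x^T_{p+1}\le\delta_p$. Applying (3.2) to the vectors (2.2) gives $|x^T_i|\le(1+2\sqrt2)\delta_p$ for $i\le p$, so
$$\|\Pi_px^T\|\le4\sqrt p\,\delta_p.\tag{3.8}$$

Next we bound the effect of stage $p$ on $\Pi_px^k$. Let $\kappa=k(n)\le T$, where $n$ is the index of $a_{p,0}=-e_{p+1}$. Before time $\kappa$, the only vector of stage $p$ that can be used is $a_{p,0}$, and $\Pi_pa_{p,0}=0$.

By (3.2), $x^\kappa_{p+1}\ge-2\delta_p$. Thus the $(p+1)$-th coordinate rises by at most $3\delta_p$ between times $\kappa$ and $T$. Only stages up to $p$ are used in this interval, and stages below $p$ do not affect this coordinate. By (2.3),
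$$\sum_{\kappa\le k<T}\ \sum_{n\text{ in stage }p}t_{kn}\le3\cdot2^p\delta_p.\tag{3.9}$$

Let $j\le T$ be the largest integer such that either $j=0$ or step $j-1$ uses a vector of a stage below $p$. Such a vector $a_n$ lies in the range of $\Pi_p$ and has $\varepsilon_n\geq\delta_{p-1}$. So $\|\Pi_px^j\|\ge\delta_{p-1}/2$, by (3.7) if $j>0$ and by the choice of $p$ if $j=0$.

The steps from time $j$ to time $T$ use only stage $p$. Hence (3.8) and (3.9) give
$$\delta_{p-1}/2\le(4\sqrt p+3\cdot2^p)\,\delta_p.$$
This says that $4^{p-1}\le4\sqrt p+3\cdot2^p$, which is false for $p\ge4$. □

**Remark 3.1**

- Theorem 3.1 cannot hold for all nonzero starting points, and the condition $x^k\ne0$ in Theorem 3.2 cannot be reduced to $x^0\neq0$. Indeed, $\varphi$ attains its maximum over the unit ball at a point $\hat x$, where $\nabla\varphi(\hat x)=\mu\hat x$ with $\mu>0$. One gradient step with step size $1/\mu$ takes $\hat x$ to $0$.
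- The sign condition in Theorem 3.1 cannot be dropped. For $C=\ell^2$ and $f(x,y)=\varphi(y)-\varphi(x)$, Algorithm 4 of [12] has the form (3.5) and converges strongly by [12, Theorem 4.1]. Theorem 3.1 shows that any method of the form (3.5) that converges strongly to $0$ from a point of $U$ must take negative multiples $h_{kj}$ infinitely often. Returning to the starting point is one way to do so.

## 4 Failure of strong convergence for the projection algorithm for $\mathrm{EP}(C,f)$

We recall Algorithm 2 of [12]. Here $\partial_2f(z,z)$ is the subdifferential of $f(z,\cdot)$ at $z$. When this function is differentiable we always use its gradient.

**Algorithm DK**

*Initialization.* Fix $x^0\in C$, $\eta\in(0,1)$ and $\rho>0$, and let $C_0=C$.

*Iteration $k$.*

*Step 1.* Let $y^k$ minimize $f(x^k,y)+\frac\rho2\|y-x^k\|^2$ over $y\in C$. Stop if $y^k=x^k$.

*Step 2.* For $m=1,2,\dots$, form $z=(1-\eta^m)x^k+\eta^my^k$ and take $w\in\partial_2f(z,z)$, until
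$$\langle w,x^k-y^k\rangle\ge\tfrac\rho2\|x^k-y^k\|^2.$$
Call the accepted pair $z^k,w^k$.

*Step 3.* Put $H_k=\{x:\langle w^k,x-z^k\rangle\le0\}$, $C_{k+1}=C_k\cap H_k$ and $x^{k+1}=P_{C_{k+1}}(x^k)$.

We use the following facts from [12, Lemma 3.1 and Theorem 3.1]. If (A1) and (A2) hold and $S_M\ne\emptyset$, then the algorithm is well defined and $S_M\subset C_k$ for all $k$. Moreover, if it does not stop, $\{x^k\}$ converges weakly to a solution of $\mathrm{EP}(C,f)$.

Take $C=\Omega=\ell^2$ and either of the monotone bifunctions
$$f_1(x,y)=\varphi(y)-\varphi(x),\qquad f_2(x,y)=\langle\nabla\varphi(x),y-x\rangle.$$
By Lemmas 2.1 and 2.3, both satisfy (A1) and (A2). In both cases $0$ is the only solution, $0\in S_M$, and $w^k=\nabla\varphi(z^k)$. The next lemma shows that the stored cuts eventually play no part.

**Lemma 4.1** *Apply Algorithm DK to $f_1$ or $f_2$ with $x^0\ne0$. Then it never stops, $x^k\neq0$ for all $k$, the norms $\|x^k\|$ are nonincreasing, and $x^k\rightharpoonup0$. For all large $k$,*
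$$\varphi(x^{k+1})<\varphi(x^k),\qquad x^{k+1}=x^k-t_k\nabla\varphi(z^k),\qquad\|z^k-x^k\|\le\rho^{-1}\|\nabla\varphi(x^k)\|,$$
*where $t_k\to\tau:=\eta/\rho$.*

**Proof.** Write $g_k=\nabla\varphi(x^k)$ and $\psi_k=\psi(x^k)$. Step 1 gives $y^k=x^k-\rho^{-1}\nabla\varphi(y^k)$ for $f_1$, and $y^k=x^k-\rho^{-1}g_k$ for $f_2$. By monotonicity of $\nabla\varphi$, in both cases
$$\|z^k-x^k\|\le\|y^k-x^k\|\le\|g_k\|/\rho.$$

If $x^k\ne0$, then $y^k\ne x^k$, and Step 2 gives $\langle w^k,x^k-z^k\rangle>0$. Thus $z^k\ne0$ and $x^k\in C_k\setminus H_k$. The point $x^{k+1}$ lies on the boundary of $H_k$, since otherwise it could be moved towards $x^k$ within $C_{k+1}$. By convexity,
$$\langle w^k,x^{k+1}-z^k\rangle=0,\qquad\varphi(x^{k+1})\ge\varphi(z^k)>0.\tag{4.1}$$
By induction the algorithm never stops and never reaches $0$. Hence $x^k\rightharpoonup0$ and $\psi_k\to0$. The norms are nonincreasing because $0\in C_{k+1}$.

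Let $B_k$ be the closed ball with center $x^k$ and radius $\psi_k/2$. By (2.7), we have $\|g_k\|=O(\psi_k^3)$, and $\nabla\varphi$ has Lipschitz constant $O(\psi_k^3)$ on $B_k$. So $y^k=x^k-\rho^{-1}g_k+o(\|g_k\|)$, and $\nabla\varphi=g_k+o(\|g_k\|)$ on the segment $[x^k,y^k]$. Therefore Step 2 accepts $m=1$ for large $k$, and
$$z^k=x^k-\tau g_k+o(\|g_k\|),\qquad w^k=g_k+o(\|g_k\|),\qquad\varphi(z^k)=\varphi(x^k)-(\tau+o(1))\|g_k\|^2.\tag{4.2}$$

We now bound the length of the step. Let $v=w^k/\|w^k\|$, which is also the direction of $\nabla\psi(z^k)$. Convexity of $\psi$ and $\|\nabla\psi\|\le1$ give, for large $k$,
$$\langle v,x^k\rangle>\langle v,z^k\rangle\ge\psi(z^k)\ge\psi_k/2.$$
Put $s=\langle v,x^k-z^k\rangle/\langle v,x^k\rangle\in(0,1)$. The point $(1-s)x^k$ lies in $H_k$. It also lies in $C_k$, because $0$ and $x^k$ do. Hence
$$\|x^{k+1}-x^k\|\le s\|x^k\|=O(\|g_k\|/\psi_k).$$
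In particular $x^{k+1}\in B_k$ for large $k$. The Lipschitz bound on $B_k$ and the equality in (4.1) give
$$g_{k+1}=g_k+o(\|g_k\|),\qquad\varphi(x^{k+1})=\varphi(z^k)+O(\psi_k\|g_k\|^2).\tag{4.3}$$

By (4.2) and (4.3),
$$\varphi(x^{k+1})=\varphi(x^k)-(\tau+o(1))\|g_k\|^2,\qquad\varphi(z^{k-1})=\varphi(x^k)+o(\|g_k\|^2).$$
Together with (4.1), these give, for all large $k$,
$$\varphi(z^k)\le\varphi(x^{k+1})<\varphi(z^{k-1})\le\varphi(x^k).$$

The positive numbers $\varphi(z^k)$ thus eventually decrease, and they tend to $0$. It follows that, for large $k$ and every $j<k$,
$$\langle w^j,x^{k+1}-z^j\rangle\le\varphi(x^{k+1})-\varphi(z^j)<0.$$
So only the cut $H_k$ is binding at $x^{k+1}$. Consequently $x^{k+1}=P_{H_k}(x^k)=x^k-t_kw^k$, where $t_k=\langle w^k,x^k-z^k\rangle/\|w^k\|^2\to\tau$ by (4.2). □

**Theorem 4.1** *Let $C=\ell^2$ and $f\in\{f_1,f_2\}$. For all $\eta\in(0,1)$, $\rho>0$ and $x^0\neq0$, Algorithm DK generates an infinite sequence that converges weakly to the unique solution $0$ and satisfies $\lim_k\|x^k\|>0$.*

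**Proof.** By Lemma 4.1, the limit of the norms exists and the hypotheses of Theorem 3.2 hold. □

To treat other feasible sets, we show that one of these runs fits, after scaling, into every closed convex set that is not boundedly compact. For $B>0$ let
$$\Sigma_B=\Big\{\xi\in\ell^2:\ \sum_i|\xi_i|\le B,\quad\xi_i\ge-B\,2^{-i}\ \ \forall i\Big\}.$$

**Lemma 4.2** *Apply Algorithm DK to $f_1$ on $\ell^2$ with $x^0=e_1$. There is $B$ such that all $x^k$ and $y^k$ lie in $\Sigma_B$.*

**Proof.** All these points have norm at most $1$. They have finite support, because they differ from $e_1$ by finite linear combinations of gradients. Finitely many of them can therefore be accommodated by enlarging $B$.

By Lemma 4.1 and the first part of the proof of Theorem 3.2, we may discard initial terms and renumber so that the following hold: the sequence is admissible with $n_0=0$, the values $\psi(x^k)$ decrease, and $\|y^k-x^k\|\le\psi(x^k)/2$.

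Let $k$ be large, let $n=\nu_k$ belong to stage $p$, and let $u$ be $x^k$ or $y^k$. Then $x^0-u$ is a nonnegative combination of $a_1,\dots,a_n$. Since $p$ is large, $\Pi_px^0=x^0$. So (2.3) gives $u_{p+1}\ge0$, and $u_i=0$ for $i>p+1$.

The index $n$ is visible from some $x^j$ with $j\le k$, and Step 1 gives $\psi(y^k)\le\psi(x^k)$. Hence $\psi(u)\le\psi(x^j)\le3\lambda_n$ by Lemma 2.4(b). For $i<p$, apply Lemma 2.4(a) to $a_{i,0}$ and $a_{i,2^i-1}$ to get
$$u_{i+1}\ge-2\delta_i,\qquad u_i\cos\theta_i\le2\delta_i+u_{i+1}\sin\theta_i.$$
As $\|u\|\le1$, we obtain $u_i\ge-4\cdot2^{-i}$ for all $i$, and $|u_i|\le6\cdot2^{-i}$ for $i<p$. Thus $u\in\Sigma_8$. □

**Lemma 4.3** *Let $C\subset\mathbb H$ be closed, convex and not boundedly compact, and let $B>0$. There are $c\in C$, $\sigma>0$ and a linear isometry $V:\ell^2\to\mathbb H$ such that $c+\sigma V\Sigma_B\subset C$.*

**Proof.** There are $\bar x\in C$, $\gamma>0$ and vectors $u^n\rightharpoonup0$ with $\bar x+u^n\in C$ and $\|u^n\|\ge2\gamma$. The projections of $u^n$ onto any fixed finite-dimensional subspace tend to $0$. So we can choose a subsequence inductively such that the projection of $u^n$ onto $\mathrm{span}\{u^1,\dots,u^{n-1}\}$ has norm at most $\gamma$ and equals $\sum_{m<n}\beta_{nm}u^m$ with $|\beta_{nm}|\le4^{-n}$.

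The Gram–Schmidt vectors are then
$$v^n=r_n^{-1}\Big(u^n-\sum_{m<n}\beta_{nm}u^m\Big),\qquad r_n\ge\gamma.$$
Define $Ve_n=v^n$. For $\xi\in\Sigma_B$, rearranging an absolutely convergent series gives $V\xi=\sum_m\alpha_mu^m$, where
$$\alpha_m=\xi_m/r_m-\sum_{n>m}\beta_{nm}\xi_n/r_n.$$
The last sum has absolute value at most $4^{-m}B/\gamma$. Hence $\alpha_m\ge-2^{1-m}B/\gamma$ and $\sum_m|\alpha_m|\le2B/\gamma$.

Put $\sigma=\gamma/(4B)$ and $c=\bar x+\sum_m2^{-m-1}u^m$. Then
$$c+\sigma V\xi=\bar x+\sum_m(2^{-m-1}+\sigma\alpha_m)\,u^m.$$
The coefficients are nonnegative and have sum at most $1$, so this point lies in $C$. The case $\xi=0$ gives $c\in C$. □

**Theorem 4.2** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and fix $\eta\in(0,1)$ and $\rho>0$. The following are equivalent.*

- (a) *$C$ is boundedly compact.*
- (b) *For every $f$ satisfying (A1), (A2) and $S_M\ne\emptyset$, every infinite sequence generated by Algorithm DK converges strongly.*
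- (c) *The conclusion of (b) holds for all $f(x,y)=\Phi(y)-\Phi(x)$, where $\Phi:\mathbb H\to\mathbb R$ is convex, $C^\infty$ and weakly sequentially continuous, has a Lipschitz gradient, and attains its minimum over $C$.*

**Proof.** A weakly convergent sequence in a boundedly compact set converges strongly, so (a) implies (b). Statement (c) is a special case of (b), since a minimizer of $\Phi$ over $C$ belongs to $S_M$.

Suppose that (a) fails. Take the run $x^k,y^k,z^k$ and the constant $B$ of Lemma 4.2, and then $c,\sigma,V$ from Lemma 4.3. Put
$$J\xi=c+\sigma V\xi,\qquad\Phi(x)=\sigma^2\varphi\big(\sigma^{-1}V^*(x-c)\big).$$
The function $\Phi$ has the properties in (c), with minimizer $c\in C$. Also $\nabla\Phi(J\xi)=\sigma V\nabla\varphi(\xi)$.

The points $Jx^k,Jy^k,Jz^k$ form a run of Algorithm DK for $\Phi$ on the feasible set $\mathbb H$. Indeed, the optimality condition of Step 1 is preserved, and both sides of the test in Step 2 are multiplied by $\sigma^2$. All cuts have normals in the range of $V$, so the projections in Step 3 also correspond under $J$.

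The points $Jy^k$ and $Jx^{k+1}$ lie in $C$. They therefore still solve the problems of Steps 1 and 3 when the constraint $C$ is imposed. So $\{Jx^k\}$ is also a run on $C$. By Theorem 4.1 it does not converge strongly, and (c) fails. □

## 5 Examples

We now apply Section 3 to classical methods. The weak convergence used below is standard; see [7] for the gradient flow and [2] for the discrete methods.

**Example 5.1** Each of the following methods converges weakly, but not strongly, from every starting point $x^0\ne0$. In each case we check the hypotheses of Theorem 3.2.

(a) *The gradient flow* $\dot x=-\nabla\varphi(x)$. The trajectory never reaches $0$, by uniqueness of solutions. Since $\|\nabla\varphi(x(t))\|$ is nonincreasing,
$$x(k)-x(k+1)=\int_k^{k+1}\nabla\varphi(x(t))\,dt\in W_1(x(k)).$$

(b) *The gradient method* $x^{k+1}=x^k-t\nabla\varphi(x^k)$ with $0<t<2/L$. Condition (3.6) is immediate. By Lemma 2.3 the step has length at most $\|x^k\|/4$, so $0$ is never reached.

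(c) *The extragradient method* $z^k=x^k-t\nabla\varphi(x^k)$, $x^{k+1}=x^k-t\nabla\varphi(z^k)$ with $0<t<1/L$. Condition (3.6) holds with $K=1$, and the step again has length at most $\|x^k\|/4$.

(d) *The proximal point method*
$$x^{k+1}=x^k-t_k\nabla\varphi(x^{k+1}),\qquad0<t_k\le K,\tag{5.1}$$
with $\sum t_k=\infty$. Monotonicity of $\nabla\varphi$ gives $\|x^{k+1}-x^k\|\le K\|\nabla\varphi(x^k)\|$, so (3.6) holds. Also $x^{k+1}=0$ would force $x^k=0$.

**Example 5.2** In $\ell^2\times\mathbb R$, let $A=\ell^2\times\{0\}$ and let $E$ be the epigraph of $\varphi$. These are a hyperplane and a closed convex set with $C^\infty$ boundary, and they meet only at the origin. For $r\ge0$ we have $P_E(x,-r)=(u,\varphi(u))$, where
$$u=x-(r+\varphi(u))\nabla\varphi(u).$$
Start from $(x^0,0)$ with $x^0\neq0$.

The iterates $(x^k,0)$ of $P_AP_E$ converge weakly to the origin. They satisfy (5.1) with the bounded step sizes $t_k=\varphi(x^{k+1})$, so Theorem 3.2 applies.

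The iterates $(x^k,r_k)$ of the Douglas–Rachford operator $I-P_A+P_E(2P_A-I)$ satisfy (5.1) with $t_k=r_{k+1}=r_k+\varphi(x^{k+1})$. These numbers are positive and increasing. They are bounded because the operator is nonexpansive and fixes the origin. So Example 5.1(d) applies.

Thus the failures of strong convergence found in [15] and [9] occur, for this pair of sets, from every point of $A\setminus E$.

**Example 5.3** Let $x^0\in U$, put $x^{-1}=x^0$, and consider
$$x^{k+1}=x^k-t_k\nabla\varphi(x^k)+\beta_k(x^k-x^{k-1}),\qquad t_k,\beta_k\ge0.$$
By induction this has the form (3.5) with $K=0$ and $h_{kj}\ge0$. Hence no choice of the parameters, adaptive or not, gives strong convergence to the minimizer. This covers the gradient method with any nonnegative step sizes, the heavy ball method, and nonlinear conjugate gradient methods with positive steps and nonnegative conjugacy parameters.

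The same conclusion holds for Nesterov's scheme [17],
$$y^0=x^0,\qquad x^{k+1}=y^k-t_k\nabla\varphi(y^k),\qquad y^{k+1}=x^{k+1}+\beta_k(x^{k+1}-x^k),$$
with $t_k\ge0$ and bounded $\beta_k\ge0$. The interleaved sequence $y^0,x^1,y^1,x^2,\dots$ has the form (3.5) with $K=0$ and nonnegative coefficients. If $x^k\to0$, then $y^k\to0$ as well, contrary to Theorem 3.1.

**Conclusion.** The weak convergence theorem of [12] cannot be improved to strong convergence on any feasible set that is not boundedly compact. On $\ell^2$, strong convergence can fail from every nonoptimal starting point, even for a smooth convex minimization problem with a completely continuous gradient and a unique solution. For the same problem and a dense $G_\delta$ set of starting points, no choice of memory, momentum or step size within the class (3.5) with nonnegative coefficients restores it.
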